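# A SHORT PROOF OF THE CONVERGENCE RATES IN TENSOR PRODUCT SPACE ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

Lin (2000) found the optimal rate of convergence for tensor product space ANOVA models and showed that the penalized likelihood estimator attains it, both in white noise and in regression. We give a short, self-contained proof. The upper bounds come from one pointwise inequality and the formula for the variance of a mean. The lower bound comes from the ratio of the volumes of two balls. No eigenvalue, eigenfunction, concentration inequality or operator inequality is used. The proof covers every standard roughness penalty, every design density bounded away from zero and infinity, and errors with only two moments. It also relaxes the smoothness condition in regression from $m>1$ to $m>1/2$.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Functional ANOVA, tensor product space, penalized likelihood, minimax rate, smoothing splines.

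## 1. Introduction

A functional ANOVA model writes a function on $[0,1]^d$ as the sum of a constant, main effects and selected interactions. In the tensor product space ANOVA (TPS-ANOVA) model, the main effects belong to the Sobolev space $H^m$ and the interactions to its tensor powers. Lin (2000) showed that if the largest interaction involves $r$ variables, the optimal rate for the integrated squared error is

$$R_n=[n(\log n)^{1-r}]^{-2m/(2m+1)}.$$

Interactions therefore cost only a power of $\log n$. This paper gives an elementary proof of his theorems.

Let $F$ be the function space of the model and $J$ a standard roughness penalty; both are defined in Section 2. In the white noise model the observation is

$$dz_{\mathbf x}=f_0(\mathbf x)\,d\mathbf x+n^{-1/2}\omega(\mathbf x)\,dW_{\mathbf x},\qquad \mathbf x\in[0,1]^d, \tag{1}$$

where $W$ is a Brownian sheet, and we put $p=\omega^{-2}$. In the regression model the observations are

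$$y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2}$$

Here the $\mathbf x_i$ are iid with density $p$ on $[0,1]^d$. The errors are mutually independent and independent of the design, with mean $0$ and variance $\sigma^2$.

In both models $p$ is bounded away from zero and infinity, and $f_0\in F$ satisfies $\|f_0\|<B$, where $\|f\|^2=\int f^2p+J(f)$. We write $\hat f$ for the penalized likelihood estimator with penalty $\lambda J$. Throughout, $m>1/2$.

**THEOREM 1.1.** *In model* (1), *let $\lambda\sim R_n$. For all large $n$,*

$$cR_n\le\inf_{\tilde f}\sup_{\|f_0\|<B}E\int(\tilde f-f_0)^2\le\sup_{\|f_0\|<B}E\int(\hat f-f_0)^2\le CR_n,$$

*where the infimum is over all estimators.*

**THEOREM 1.2.** *In model* (2), *let $\lambda\sim R_n$. Then*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\|f_0\|<B}P\Big(\int(\hat f-f_0)^2>tR_n\Big)=0,$$

*and the same holds for each ANOVA component of $\hat f-f_0$. If the errors are Gaussian with $\sigma>0$, the minimax mean integrated squared error is of exact order $R_n$.*

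Lin proved the first assertion of Theorem 1.2 for $m>1$. He obtained the second for $m>d/2$ by appealing to Brown and Low (1996). Section 4 also recovers his results on derivatives, under weaker conditions.

Lin's proof diagonalizes $J$ against $\int f^2p$, using known eigenvalue asymptotics and a comparison principle. In regression it passes through two approximations to $\hat f$, a scale of intermediate spaces and a product inequality for fractional Sobolev spaces. The lower bound rests on the hyperrectangle theory of Donoho, Liu and MacGibbon (1990).

Other analyses are available. Gu and Qiu (1994) and Gu (2013, Chapter 9) use a brief second moment calculation, but assume moment bounds on the eigenfunctions. Liu, Li and Li (2023) assume uniformly bounded eigenfunctions and note that this is hard to verify for general $p$. Cho and Liu (2026) work with bounded eigenfunctions under a uniform design.

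The simplest general argument we know is that of Mourtada and Rosasco (2022), which combines exchangeability, the Sherman–Morrison identity and operator convexity. It has the merit of bounding the expected error. However, it requires the penalty to be a squared norm, whereas spline penalties vanish on some polynomials. It also leaves an effective dimension to be estimated, which here is the spectral part of Lin's work.

Our proof rests on the inequality

$$\sup_{\mathbf x}f(\mathbf x)^2\le C\lambda^{-1/(2m)}\Big(\log\frac1\lambda\Big)^{r-1}\Big[\int f^2p+\lambda J(f)\Big].$$

Unlike a bound on eigenfunctions, it is plainly stable under a change of $p$ or $J$. We can therefore prove it with trigonometric functions, which need not diagonalize anything, and then apply it to an arbitrary orthonormal basis. This makes Gu's calculation valid with no assumption on eigenfunctions.

The use of such an inequality, with the variational argument of Lemma 2.3, follows the treatment of univariate splines by Eggermont and LaRiccia (2006, 2009). The closest multivariate work is Kalogridis (2026). He builds a theory of $M$-estimation with squared norm penalty on the best constant in the inequality, bounds that constant for tensor product and other kernels, and recovers Lin's rate using symmetrization and contraction. Thus the inequality itself is not new. Our contribution is a direct proof of it and a short deduction of the full theorems. The tools are borrowed: the reflection of Hestenes (1941), Rankin's trick from number theory, and the volume argument found in Duchi and Wainwright (2013) and Gerchinovitz, Ménard and Stoltz (2020).

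Section 2 proves the inequality. Sections 3 and 4 treat white noise and regression. Our conventions for constants are listed after the Appendix.

## 2. The parameter space

### 2.1. Tensor products and the ANOVA decomposition

For an integer $l\ge0$, let $H^l$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{\nu=0}^l\int(g^{(\nu)})^2$. Let $\otimes^dH^l$ be its $d$-fold Hilbert tensor power. We use the basic fact that a tensor product of bounded operators between Hilbert spaces is bounded.

**REMARK.** We write the proof for integer $m$, for which Lin defines the model. The Appendix explains why it applies to every real $m>1/2$.

The map $Ag=\int_0^1g$ is the orthogonal projection onto the constants in each $H^l$. For $u\subset\{1,\dots,d\}$, the ANOVA component $f_u$ is obtained by applying $I-A$ in the coordinates in $u$ and $A$ in the others. Thus $f=\sum_uf_u$ and

$$\int f_u^2\le\int f^2,\qquad \|f_u\|_{\otimes^dH^m}\le C\|f\|_{\otimes^dH^m}. \tag{3}$$

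A model is specified by a family $\mathcal U$ of subsets, with $r=\max_{u\in\mathcal U}|u|\ge1$. Its function space is

$$F=\{f\in\otimes^dH^m:\ f_u=0\text{ for all }u\notin\mathcal U\}.$$

Each component of $f\in F$ depends on at most $r$ variables, so we may regard it as a member of $\otimes^rH^m$.

A *standard roughness penalty* is a nonnegative quadratic form $J(f)=J(f,f)$ on $F$ for which $\int f^2+J(f)\sim\|f\|_{\otimes^dH^m}^2$.

### 2.2. Trigonometric expansions

For $k\in\mathbb Z^r$, put

$$\psi_k(\mathbf x)=\exp(\mathrm i\pi k\cdot\mathbf x/2),\qquad w_k=\prod_{j=1}^r(1+|k_j|).$$

The $\psi_k$ are orthogonal on $[-2,2]^r$. Termwise differentiation and Parseval's identity on this larger cube give

$$\Big\|\sum_kc_k\psi_k\Big\|_{\otimes^rH^l}^2\le C\sum_kw_k^{2l}|c_k|^2,\qquad 0\le l\le m. \tag{4}$$

The next lemma is a converse. It imposes no periodicity or boundary condition.

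**LEMMA 2.1.** *Every $g\in\otimes^rH^m$ has an absolutely convergent expansion $g=\sum_kc_k\psi_k$ on $[0,1]^r$ with*

$$\sum_k|c_k|^2\le C\int|g|^2,\qquad\sum_kw_k^{2m}|c_k|^2\le C\|g\|_{\otimes^rH^m}^2.$$

PROOF. We allow complex scalars. First let $r=1$. Solve the Vandermonde system $\sum_{j=1}^m\alpha_j(-1/j)^\nu=1$, $0\le\nu<m$, and take a smooth $\chi$ equal to $1$ near $0$ and to $0$ near $1$. Extend $g$ by

$$g(-t)=\chi(t)\sum_{j=1}^m\alpha_j\,g(t/j),\qquad g(1+t)=\chi(t)\sum_{j=1}^m\alpha_j\,g(1-t/j),\qquad0<t\le1,$$

and by zero on the rest of $[-2,2]$. For $g\in H^m$, the derivatives of order less than $m$ match at $0$ and at $1$. Hence, for $l=0$ and $l=m$, the extension is bounded from $H^l$ to the periodic Sobolev space of order $l$ on $[-2,2]$. Let $Sg$ be its sequence of Fourier coefficients. Parseval's identity gives both bounds for $c=Sg$.

For general $r$, take $c=(S\otimes\cdots\otimes S)g$. Both bounds persist because $w_k$ is a product. Since $\sum_kw_k^{-2m}<\infty$, they imply $\sum_k|c_k|\le C\|g\|_{\otimes^rH^m}$. The expansion holds for finite sums of products of univariate functions, and therefore for every $g$ by continuity. □

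From now on $0<\lambda\le1/e$, and

$$N(\lambda)=\lambda^{-1/(2m)}\Big(\log\frac1\lambda\Big)^{r-1}.$$

Since $R_n^{1+1/(2m)}=(\log n)^{r-1}/n$, we have

$$N(\lambda)\sim nR_n\qquad\text{when }\lambda\sim R_n. \tag{5}$$

**LEMMA 2.2.** $\sum_{k\in\mathbb Z^r}(1+\lambda w_k^{2m})^{-1}\le CN(\lambda)$.

The short calculation is in the Appendix.

### 2.3. A norm depending on the smoothing parameter

On $F$ define

$$\|f\|_0^2=\int f^2p,\qquad\|f\|_\lambda^2=\|f\|_0^2+\lambda J(f).$$

Since $\lambda\|f\|^2\le\|f\|_\lambda^2\le\|f\|^2$, the space $F$ is a separable Hilbert space under $\|\cdot\|_\lambda$. Fix any orthonormal basis $\{\phi_j\}$ of this space.

**PROPOSITION 2.1.** *For all $f\in F$ and $\mathbf x\in[0,1]^d$,*

$$f(\mathbf x)^2\le CN(\lambda)\|f\|_\lambda^2\qquad\text{and}\qquad\sum_j\phi_j(\mathbf x)^2\le CN(\lambda).$$

PROOF. Expand a component $f_u$ by Lemma 2.1. By (3), its coefficients satisfy

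$$\sum_k(1+\lambda w_k^{2m})|c_k|^2\le C\big(\|f\|_0^2+\lambda\|f\|^2\big)\le C\|f\|_\lambda^2. \tag{6}$$

The Cauchy–Schwarz inequality and Lemma 2.2 give

$$f_u(\mathbf x)^2\le\Big(\sum_k|c_k|\Big)^2\le CN(\lambda)\|f\|_\lambda^2.$$

There are finitely many components, so the first inequality follows. For the second, apply the first to $f=\sum_{j\le q}\phi_j(\mathbf x)\phi_j$, for which $f(\mathbf x)=\|f\|_\lambda^2=\sum_{j\le q}\phi_j(\mathbf x)^2$, and let $q\to\infty$. □

A bounded linear functional $\xi$ on $(F,\|\cdot\|_\lambda)$ has squared norm $|\xi|^2=\sum_j\xi(\phi_j)^2$. Proposition 2.1 gives $\sum_j\|\phi_j\|_0^2\le CN(\lambda)$. Hence, for random $\xi$,

$$E\,\xi(h)^2\le\frac Cn\|h\|_0^2\ \text{ for all }h\in F\quad\Longrightarrow\quad E\sum_j\xi(\phi_j)^2\le\frac{CN(\lambda)}n. \tag{7}$$

Each estimator below will be handled by the same lemma.

**LEMMA 2.3.** *Let $\xi$ be a bounded linear functional on $F$, and let $Q$ be a bounded quadratic form with $Q(h)\ge\frac12\|h\|_\lambda^2$. If $\|f_0\|<B$, then*

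$$Q(h)-2\xi(h)+2\lambda J(f_0,h) \tag{8}$$

*has a unique minimizer $\hat h\in F$, and $\|\hat h\|_\lambda^2\le8|\xi|^2+8B^2\lambda$.*

PROOF. Since $Q^{1/2}$ is an equivalent Hilbert norm, the Riesz representation theorem gives existence and uniqueness. The derivative of (8) at $\hat h$ in the direction $\hat h$ vanishes. By the Cauchy–Schwarz inequality for $J$,

$$\tfrac12\|\hat h\|_\lambda^2\le Q(\hat h)=\xi(\hat h)-\lambda J(f_0,\hat h)\le\big(|\xi|+B\sqrt\lambda\big)\|\hat h\|_\lambda.\qquad\square$$

## 3. The white noise model

### 3.1. The penalized likelihood estimator

In model (1), $\hat f$ minimizes $\|f\|_0^2-2\int fp\,dz+\lambda J(f)$ over $F$. Put $f=f_0+h$. Up to a term free of $h$, the criterion is (8) with

$$Q(h)=\|h\|_\lambda^2,\qquad\xi(h)=n^{-1/2}\int h\,\omega^{-1}dW.$$

Here $E\,\xi(h)^2=\|h\|_0^2/n$, so (7) applies. In particular, $h\mapsto\sum_j\langle h,\phi_j\rangle_\lambda\,\xi(\phi_j)$ is an almost surely bounded version of the stochastic integral, and the criterion is understood with this version. Lemma 2.3 gives

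$$E\|\hat f-f_0\|_\lambda^2\le C\big(\lambda+N(\lambda)/n\big). \tag{9}$$

By (5), this proves the upper bound in Theorem 1.1.

### 3.2. The minimax lower bound

Relabel the coordinates so that $\{1,\dots,r\}\in\mathcal U$. Let $T=R_n^{-1/(2m)}$, and let $V\subset F$ be spanned by the orthogonal functions

$$\cos(\pi j_1x_1)\cdots\cos(\pi j_rx_r),\qquad j_1,\dots,j_r\ge1,\quad j_1\cdots j_r\le T.$$

If $j_1,\dots,j_{r-1}\le T^{1/r}$, there are at least $T/(2j_1\cdots j_{r-1})$ choices of $j_r$. By (5), the dimension $M$ of $V$ satisfies

$$M\ge\frac T2\Big(\frac{\log T}r\Big)^{r-1}\ge cnR_n\to\infty.$$

Writing the cosines as exponentials expresses $f\in V$ as $\sum c_k\psi_k$, where only terms with $w_k\le3^rT$ occur and $\sum|c_k|^2=\int f^2$. By (4),

$$\|f\|^2\le CT^{2m}\|f\|_0^2=C\|f\|_0^2/R_n.$$

Put $\delta^2=aR_n$, and let $\mu$ be the uniform distribution on the ball $\{f\in V:\|f\|_0\le2\delta\}$. For a small enough constant $a>0$, this ball lies in $\{\|f\|<B\}$.

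Let $P_f$ be the law of the data when $f_0=f$. Given any estimator $\tilde f$, let $D_f$ be the event $\|\tilde f-f\|_0\le\delta$. For fixed data, all $f\in V$ for which $D_f$ occurs lie within $\delta$ of the projection of $\tilde f$ onto $V$. They fill at most a fraction $2^{-M}$ of the ball. By Fubini's theorem,

$$\int P_0(D_f)\,d\mu(f)\le2^{-M}.$$

Under $P_f$, the log likelihood ratio $\log(dP_f/dP_0)$ is distributed as

$$v/2+\sqrt v\,Z\le v+Z^2/2, \tag{10}$$

where $Z$ is standard normal and $v=n\|f\|_0^2\le CaM$ on the ball. By Markov's inequality it exceeds $M/2$ with probability at most $(2Ev+1)/M\le Ca+1/M$. Thus $P_f(D_f)\le e^{M/2}P_0(D_f)+Ca+1/M$, and

$$\int P_f(D_f)\,d\mu(f)\le(\sqrt e/2)^M+Ca+1/M.$$

For small $a$ and large $n$ the right side is below $1/2$. So some $f$ with $\|f\|<B$ satisfies

$$P_f\big(\|\tilde f-f\|_0^2>aR_n\big)\ge1/2. \tag{11}$$

This completes the proof of Theorem 1.1. □

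## 4. The penalized likelihood estimator in the regression model

In model (2), $\hat f$ minimizes $n^{-1}\sum_i(y_i-f(\mathbf x_i))^2+\lambda J(f)$ over $F$. If there is no unique minimizer, $\hat f$ may be defined arbitrarily. Put $f=f_0+h$. Up to a term free of $h$, the criterion is (8) with

$$Q(h)=\|h\|_\lambda^2+\Delta(h,h),\qquad\xi(h)=\frac1n\sum_i\varepsilon_ih(\mathbf x_i),$$

where

$$\Delta(g,h)=\frac1n\sum_ig(\mathbf x_i)h(\mathbf x_i)-\int ghp.$$

Both $\xi$ and $\Delta$ are bounded, by Proposition 2.1. The only new feature is $\Delta$.

### 4.1. The error due to the design

**LEMMA 4.1.** *With probability at least $1-CN(\lambda)^2/n$, we have $Q(h)\ge\frac12\|h\|_\lambda^2$ for all $h\in F$.*

PROOF. Let $|\Delta|^2=\sum_{j,k}\Delta(\phi_j,\phi_k)^2$. Expanding $h$ in the basis and using the Cauchy–Schwarz inequality gives $|\Delta(h,h)|\le|\Delta|\,\|h\|_\lambda^2$. Each $\Delta(\phi_j,\phi_k)$ is a centered mean of $n$ iid variables. By Proposition 2.1,

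$$E|\Delta|^2\le\frac1n\sum_{j,k}\int\phi_j^2\phi_k^2\,p=\frac1n\int\Big(\sum_j\phi_j^2\Big)^2p\le\frac{CN(\lambda)^2}n.$$

Markov's inequality now bounds $P(|\Delta|>1/2)$. □

### 4.2. Rates of convergence

**THEOREM 4.1.** *Let $0<\lambda\le1/e$, $t>0$ and $\|f_0\|<B$. With probability at least $1-C/t-CN(\lambda)^2/n$, the criterion has a unique minimizer $\hat f$, and*

$$\|\hat f-f_0\|_\lambda^2\le8B^2\lambda+tN(\lambda)/n.$$

PROOF. We have $E\,\xi(h)^2=\sigma^2\|h\|_0^2/n$. By (7) and Markov's inequality, $8|\xi|^2\le tN(\lambda)/n$ with probability at least $1-C/t$. Apply Lemmas 4.1 and 2.3. □

PROOF OF THEOREM 1.2. When $\lambda\sim R_n$, (5) gives $N(\lambda)/n\sim R_n$ and $N(\lambda)^2/n\sim nR_n^2$. The latter tends to zero because $m>1/2$. Theorem 4.1 gives the assertion for $\hat f$, and (3) gives it for the components.

Now let the errors be Gaussian. Conditionally on the design, (10) holds with $v=\sigma^{-2}\sum_if(\mathbf x_i)^2$, and $Ev=n\|f\|_0^2/\sigma^2$. The argument of Section 3.2 therefore gives the lower bound (11) in regression as well.

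For a matching bound in expectation, use the estimator that minimizes $\|f\|_\lambda^2-2n^{-1}\sum_iy_if(\mathbf x_i)$. It may depend on $p$, which is fixed in the minimax problem. Its criterion has the form (8) with

$$Q(h)=\|h\|_\lambda^2,\qquad\xi(h)=\frac1n\sum_iy_ih(\mathbf x_i)-\int f_0hp.$$

Here $E\,\xi(h)^2\le(\sigma^2+\sup f_0^2)\|h\|_0^2/n$, and $\sup f_0^2\le CB^2$ by Proposition 2.1 with $\lambda=1/e$. By (7) and Lemma 2.3, this estimator satisfies (9). □

Derivatives need no further probability.

**COROLLARY 4.1.** *Suppose $N(\lambda)^2/n\to0$. For $0\le l\le m$ and $u\in\mathcal U$, uniformly over $\|f_0\|<B$,*

$$\|\hat f_u-f_{0u}\|_{\otimes^rH^l}^2=O(\lambda^{1-l/m})+O_p\big(\lambda^{-l/m}N(\lambda)/n\big).$$

*For $\lambda\sim R_n$ this is $O_p\big([n(\log n)^{1-r}]^{-2(m-l)/(2m+1)}\big)$.*

PROOF. Since $w_k^{2l}\le\lambda^{-l/m}(1+\lambda w_k^{2m})$, (4) and (6) bound the left side by $C\lambda^{-l/m}\|\hat f-f_0\|_\lambda^2$. Apply Theorem 4.1. □

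**REMARK.** The corollary contains Theorem 4.2 of Lin (2000), which requires $l<m/2$. His Theorem 4.1 concerns the intermediate norm of order $\theta\in[0,1]$ between $\|\cdot\|_0$ and $\|\cdot\|$. By Hölder's inequality, the square of that norm is at most

$$\|h\|_0^{2(1-\theta)}\|h\|^{2\theta}\le\lambda^{-\theta}\|h\|_\lambda^2.$$

His hypothesis is that $\lambda^{-2b}N(\lambda)/n\to0$ for some $b>1/(2m)$, which implies $N(\lambda)^2/n\to0$. Hence that theorem also follows from Theorem 4.1 above.

## APPENDIX

PROOF OF LEMMA 2.2. Put $L=\log(1/\lambda)\ge1$ and $s=1+(2m-1)/L$, so that $1<s\le2m$. For every $\tau>0$,

$$\sum_{j\ge1}\frac1{1+(j/\tau)^{2m}}\le C\min(\tau,\tau^{2m})\le C\tau^s.$$

The bound $C\tau$ comes from comparison with an integral, and the bound $C\tau^{2m}$ from dropping the $1$ in the denominator.

Each positive integer equals $1+|k|$ for at most two integers $k$. Summing over the last index first, with $\tau=\lambda^{-1/(2m)}/(j_1\cdots j_{r-1})$, we get

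$$\sum_{k\in\mathbb Z^r}\frac1{1+\lambda w_k^{2m}}\le2^r\sum_{j_1,\dots,j_r\ge1}\frac1{1+\lambda(j_1\cdots j_r)^{2m}}\le C\lambda^{-s/(2m)}\Big(\sum_{j\ge1}j^{-s}\Big)^{r-1}.$$

Finally, $\lambda^{-s/(2m)}\le e\lambda^{-1/(2m)}$ and $\sum_jj^{-s}\le1+1/(s-1)\le CL$. □

FRACTIONAL SMOOTHNESS. Let $m>1/2$ be real and put $q=\lceil m\rceil$. For $0<l<q$, $H^l$ is, up to equivalence of norms, the Hilbert interpolation space of order $l/q$ between $H^0$ and $H^q$. A linear map that is bounded between both pairs of endpoint spaces is bounded between the interpolation spaces of the same order [Lions and Magenes (1972), Chapter 1, Theorem 5.1]. For the sequence spaces with weights $1$ and $(1+|k|)^{2q}$, the interpolation space has weights $(1+|k|)^{2l}$.

Apply this to three univariate maps: $A$, the map $c\mapsto\sum c_k\psi_k$, and the map $S$ built with $q$ in place of $m$. Taking tensor products gives (3), (4) and Lemma 2.1. No other step uses that $m$ is an integer.

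**Notation and conventions.** The letters $c$ and $C$ stand for positive constants whose values can change between occurrences. They may depend on $m$, $d$, $\mathcal U$, $J$, $B$, $\sigma$ and the bounds on $p$, but not on $n$, $\lambda$, $t$, $a$ or $f_0$. We write $X\sim Y$ when $cY\le X\le CY$. Integrals in $\mathbf x$ without limits are over the unit cube. Members of $F$ are identified with the continuous versions supplied by Lemma 2.1. An empty product equals $1$.
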